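# A Short Proof of Exact Recovery for Robust Tensor Completion by Fully-Connected Tensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor completion (RTC) asks for a low-rank tensor when only some entries are observed and some of those are grossly wrong. Liu, Zhao, Song, Zheng and Huang stated an exact recovery guarantee for RC-FCTN, a convex RTC model based on the fully-connected tensor network (FCTN) decomposition. Their argument invokes the robust PCA theorem of Candès, Li, Ma and Wright. We give a direct proof that uses neither that theorem nor a dual certificate. One symmetrization and one contraction reduce the problem to two norm bounds for a single matrix with independent entries. The guarantee is false as printed, already for rank-one tensors, because it omits a joint incoherence hypothesis. We prove it with such a hypothesis added, and show that the same hypothesis, with different absolute constants, is necessary. The proof also saves a logarithm in the rank condition and allows the corrupted values to be chosen after their positions are known.

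## 1. Introduction

Multiway data often have missing entries and outliers at the same time. The RTC problem is to recover a low-rank tensor $\mathcal X_0$ from the entries of $\mathcal O=\mathcal X_0+\mathcal E_0$ on a set $\Omega$, where $\mathcal E_0$ is sparse. Its convex models minimize a surrogate for the rank of $\mathcal X$ plus $\lambda\|\mathcal E\|_1$, subject to $\mathcal X+\mathcal E=\mathcal O$ on $\Omega$.

For matrices, Candès et al. [3] proved exact recovery by constructing a dual certificate. Their proof combines a reduction to random signs, the golfing scheme of Gross [4], a Neumann series, and operator estimates on the tangent space. Li [5] and Chen et al. [6] reached vanishing sampling ratios by related constructions. Recently, Hariri [7] and Yan et al. [8] obtained the optimal single logarithm for uncorrupted data, without joint incoherence. However, all these proofs must build and control a certificate of many terms.

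For tensors, guarantees were given for models based on the Tucker [9], tubal [10] and tensor ring [11] ranks. Liu et al. [1] introduced RC-FCTN, based on the FCTN decomposition [2]. The proof of their main result [1, Theorem 2] passes from incoherence of the cores to incoherence of the unfoldings and then cites [3], so it rests on the whole certificate construction. Moreover, [3] requires a *joint* incoherence condition, whose role was clarified by Chen [12]. This condition does not hold with the parameter printed in [1].

A different line of work argues on the primal side. Symmetrization and contraction [13, 14] are standard tools for error bounds in robust low-rank estimation [15, 16]. Comparisons of the $\ell_1$ mass on clean and corrupted measurements appear in robust matrix sensing [17]. Closest to our argument, Gong et al. [18] prove such a comparison for matrix entries by generic chaining. However, their estimate concerns only the tangent space, with corruption probability $O(1/\log n)$ and rank below $\sqrt n$.

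This paper makes three contributions.

(i) We prove an $\ell_1$ comparison that holds for all matrices (Lemma 4), from which exact recovery follows by the triangle inequality. The tools are classical. The point is to keep a nuclear norm penalty inside the supremum, so that after contraction the supremum is exactly zero with high probability.

(ii) We obtain the recovery guarantee for RC-FCTN (Theorem 1) with the sampling model and regularization parameter of [1], and with a weaker rank condition.

(iii) We show that the printed statement of [1, Theorem 2] is false, so Theorem 1 is necessarily a corrected version. It adds a joint incoherence condition. It also assumes core incoherence in each mode order used by the model, which [1] treats as automatic. All our comments refer to the arXiv text of October 2021.

Section 2 fixes notation and quotes two tail bounds. Section 3 states and proves the guarantee. Section 4 examines its hypotheses, and Section 5 concludes.

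## 2. Preliminaries

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$, with $N\ge2$ and all $I_i\ge2$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, as is the absolute value $|\mathbf H|$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. For a set $D$ of modes, put $I_D=\prod_{i\in D}I_i$.

**Definition 1 (Balanced unfoldings [1]).** Let $(A_k,B_k)$, $k=1,\dots,\bar N$, list the partitions of $\{1,\dots,N\}$ into two sets with $|A_k|=\lfloor N/2\rfloor$. The unfolding $\mathbf X_{[k]}$ is the $I_{A_k}\times I_{B_k}$ matrix of the entries of $\mathcal X$, with rows indexed by the modes in $A_k$. Its larger and smaller dimensions are $\bar n_k$ and $\hat n_k$.

**Definition 2 (FCTN decomposition [2]).** Give each pair of modes $\{i,j\}$ a *bond index* with $R_{i,j}=R_{j,i}$ values. The $i$th core is a tensor that carries the $i$th *physical index*, with $I_i$ values, and the $N-1$ bonds at $i$. An FCTN decomposition writes $\mathcal X$ as the product of the cores, summed over all bonds.

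For disjoint sets of modes, put $R(D,D')=\prod_{i\in D,\,j\in D'}R_{i,j}$, and let $r_k=R(A_k,B_k)$.

For a nonzero matrix with compact singular value decomposition (SVD) $\mathbf X=\mathbf U\Sigma\mathbf V^T$, define
$$
\Pi^\perp\mathbf H=(\mathbf I-\mathbf U\mathbf U^T)\mathbf H(\mathbf I-\mathbf V\mathbf V^T),\qquad \Pi\mathbf H=\mathbf H-\Pi^\perp\mathbf H,
$$
$$
\nu=\max_i\|\mathbf U^T\mathbf e_i\|^2+\max_j\|\mathbf V^T\mathbf e_j\|^2 .
$$
Both $\Pi$ and $\Pi^\perp$ are orthogonal projections. For every $\mathbf H$,
$$
\|\mathbf X+\mathbf H\|_*\ge\|\mathbf X\|_*+\langle\mathbf U\mathbf V^T,\mathbf H\rangle+\|\Pi^\perp\mathbf H\|_* .\tag{2.1}
$$
To see this, take a compact SVD $\Pi^\perp\mathbf H=\mathbf U'\Sigma'\mathbf V'^T$ and pair $\mathbf X+\mathbf H$ with $\mathbf U\mathbf V^T+\mathbf U'\mathbf V'^T$, which has spectral norm one.

The recovery proof imports only the following two general bounds.

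**Lemma 1 (Bernstein's inequality; see [19]).** *Let $y$ be a sum of independent centered real random variables, each at most $b$ in absolute value, with $\mathbb Ey^2\le v$. Then for $t>0$,*
$$
\mathbb P(|y|\ge t)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$

**Lemma 2 ([20, Corollary 3.12]).** *There is a universal constant $K$ with the following property. Let $\mathbf Z$ have at most $n$ rows and at most $n$ columns. Let its entries be independent, symmetrically distributed, at most $2$ in absolute value, and of variance at most $\sigma^2$. Then for $t\ge0$,*
$$
\mathbb P(\|\mathbf Z\|\ge3\sigma\sqrt n+t)\le2ne^{-t^2/K}.
$$

This is the cited result with $\varepsilon=1/2$, applied to the symmetric matrix with off-diagonal blocks $\mathbf Z$ and $\mathbf Z^T$.

## 3. RC-FCTN model

Fix weights $\alpha_k\ge0$ with sum one. The model of [1] is
$$
\min_{\mathcal X,\mathcal E}\ F(\mathcal X,\mathcal E)=\sum_{k=1}^{\bar N}\alpha_k\|\mathbf X_{[k]}\|_*+\lambda\|\mathcal E\|_1
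\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal P_\Omega(\mathcal X_0+\mathcal E_0).\tag{3.1}
$$
Here $\mathcal X_0\ne0$ is fixed, and $\Omega$ is uniform among the sets of $m=\rho\prod_iI_i$ positions. Each position of $\Omega$ belongs to the corrupted set $S$ independently with probability $\gamma$. The tensor $\mathcal E_0$ is supported on $S$, and $\Gamma=\Omega\setminus S$ is the clean set. As in [1], we take
$$
\lambda=\sum_k\alpha_k\lambda_k,\qquad\lambda_k=1/\sqrt{\rho\bar n_k}.
$$
We write $\mathbf U_k,\mathbf V_k,\Pi_k^\perp,\nu_k$ for the objects of Section 2 attached to the $k$th unfolding of $\mathcal X_0$.

### 3.1. SVD-based FCTN decomposition

We recall the construction of [1], for a mode order that lists $A_k$ first. It begins with an SVD
$$
\mathbf X_{[k]}=\mathbf Q_{A_k}\Sigma\,\mathbf Q_{B_k}^T .
$$
Both factors have $r_k$ orthonormal columns, indexed by the bonds between $A_k$ and $B_k$.

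In general, a factor $\mathbf Q_D$ carries the physical indices of $D$ and the bonds leaving $D$. If $|D|\ge2$, split $D$ into halves $D_1$ and $D_2$. Rearrange the entries of $\mathbf Q_D$ into a matrix $\widetilde{\mathbf Q}_D$ whose rows carry the indices at $D_1$ and whose columns carry those at $D_2$. Then take an SVD
$$
\widetilde{\mathbf Q}_D=\mathbf Q_{D_1}\Sigma_D\mathbf Q_{D_2}^T .\tag{3.2}
$$
The new factors have $R(D_1,D_2)$ orthonormal columns, indexed by the bonds between $D_1$ and $D_2$.

The recursion ends at the cores $\hat{\mathcal G}_i=\mathbf Q_{\{i\}}$. The tensor *has an SVD-based FCTN decomposition* in this order if all these factorizations are exact.

### 3.2. FCTN incoherence conditions and exact recovery guarantee

**Definition 3 (FCTN incoherence [1]).** Such a decomposition is incoherent with parameters $\mu_1,\dots,\mu_N$ if the following holds for each mode $i$ and each set $\xi$ of other modes with $1\le|\xi|\le\lfloor N/2\rfloor$. Every vector obtained from $\hat{\mathcal G}_i$ by varying the bonds to $\xi$, with all other indices fixed, has squared norm at most
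$$
\frac{\mu_i\prod_{j\in\xi}R_{i,j}}{I_i\prod_{j\notin\xi\cup\{i\}}R_{i,j}} .\tag{3.3}
$$
We call $\mathcal X_0$ *FCTN incoherent* if it has such a decomposition for each $k$.

Put
$$
\mu(D)=\prod_{i\in D}\mu_i\prod_{i,j\in D,\ i<j}R_{i,j}^2,\qquad\mu^{(k)}=\max\{\mu(A_k),\mu(B_k)\}.
$$
Theorem 2 of [1] asserts that incoherence gives exact recovery, with probability at least $1-\sum_kc_{k1}\bar n_k^{-c_{k2}}$, whenever
$$
r_k\le\frac{c_r\hat n_k}{\mu^{(k)}\log^2\bar n_k}\quad(k=1,\dots,\bar N),\qquad\gamma\le c_\gamma .\tag{3.4}
$$
The constant $c_r$ must depend on $\rho$, since (3.4) contains no other restriction on the sample size. Even so, Section 4.1 refutes the assertion.

To state the missing hypothesis, define a tensor $\mathcal W$ and a seminorm by
$$
\langle\mathcal W,\mathcal H\rangle=\sum_k\alpha_k\langle\mathbf U_k\mathbf V_k^T,\mathbf H_{[k]}\rangle,\qquad
\|\mathcal H\|_\perp=\sum_k\alpha_k\|\Pi_k^\perp\mathbf H_{[k]}\|_* .
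$$

**Definition 4 (Joint incoherence).** The tensor $\mathcal X_0$ satisfies $J(\theta,\tau)$ if
$$
|\langle\mathcal W,\mathcal H\rangle|\le\theta\|\mathcal H\|_\perp+\tau\rho\lambda\|\mathcal H\|_1\quad\text{for all }\mathcal H .
$$

This relaxes the entrywise conditions used in [3, 9]. It holds for every $\theta\ge0$ if $\|\mathcal W\|_\infty\le\tau\rho\lambda$, and hence if
$$
\|\mathbf U_k\mathbf V_k^T\|_\infty\le\tau\sqrt{\rho/\bar n_k}\quad\text{for all }k.\tag{3.5}
$$

**Theorem 1.** *There is a universal constant $c\in(0,10^{-6}]$ with the following property. Suppose that $\mathcal X_0$ is FCTN incoherent and satisfies $J(\frac12,10^{-3})$, and that*
$$
r_k\le\frac{c\rho\,\hat n_k}{\mu^{(k)}\log\bar n_k}\quad(k=1,\dots,\bar N),\qquad\gamma\le\frac1{800}.\tag{3.6}
$$
*Then, with probability at least $1-\sum_k\bar n_k^{-10}$, the pair $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (3.1), simultaneously for all $\mathcal E_0$ supported on $S$.*

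*The same conclusion holds if FCTN incoherence and the rank condition are replaced by*
$$
\nu_k\log\bar n_k\le2c\rho\quad(k=1,\dots,\bar N).\tag{3.7}
$$

Condition (3.4), with $c_r=c\rho/3$ and $c_\gamma=1/800$, implies (3.6).

**Proof.** We first derive (3.7), then prove an inequality for random masks, and finally compare objective values.

**Step 1: from the cores to the unfoldings.** The following row bound is the one used in [1]. We prove it by induction.

**Lemma 3.** *In an incoherent decomposition, every row of $\mathbf Q_D$, for $D\in\{A_k,B_k\}$, has squared norm at most $\mu(D)r_k/I_D$.*

*Proof.* For any factor $\mathbf Q_D$ in the recursion, let $q_D$ be its number of columns. A *slice* of $\mathbf Q_D$ is the submatrix obtained by fixing all physical indices. We claim that every slice has squared Frobenius norm at most $\mu(D)q_D/I_D$.

If $D=\{i\}$, choose $j$ in the set from which $\{i\}$ was split. Summing (3.3), with $\xi=\{j\}$, over the other bonds gives the bound $\mu_iR_{i,j}/I_i\le\mu_iq_D/I_i$.

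Otherwise, by (3.2), a slice of $\mathbf Q_D$ has the same entries as $\mathbf L_1\Sigma_D\mathbf L_2^T$, where $\mathbf L_1,\mathbf L_2$ are slices of $\mathbf Q_{D_1},\mathbf Q_{D_2}$. Since $\|\Sigma_D\|^2\le\|\mathbf Q_D\|_F^2=q_D$, its squared norm is at most
$$
q_D\,\frac{\mu(D_1)\mu(D_2)R(D_1,D_2)^2}{I_{D_1}I_{D_2}}=\frac{\mu(D)q_D}{I_D}.
$$
For $D\in\{A_k,B_k\}$, the slices are the rows and $q_D=r_k$. $\square$

The ranges of $\mathbf U_k$ and $\mathbf V_k$ lie in those of $\mathbf Q_{A_k}$ and $\mathbf Q_{B_k}$, so their rows obey the same bounds. Thus $\nu_k\le2\mu^{(k)}r_k/\hat n_k$, and (3.6) gives (3.7). The decomposition is not used again.

**Step 2: an inequality for random masks.**

**Lemma 4.** *There is a universal constant $C\ge2$ with the following property. Let $\Pi^\perp$ and $\nu$ come from a nonzero matrix whose larger dimension is $n\ge2$. Let $\mathbf M$ be a matrix of the same size with independent entries in $\{-1,0,1\}$. Suppose that, at each position $a$,*
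$$
\mathbb P(M_a=1)=2p,\qquad\mathbb P(M_a=-1)\le p,\qquad\text{where } p\ge C\nu\log n .
$$
*Then, with probability at least $1-n^{-11}$,*
$$
\langle\mathbf M,|\mathbf H|\rangle\ge\frac p2\|\mathbf H\|_1-10\sqrt{pn}\,\|\Pi^\perp\mathbf H\|_*\quad\text{for all }\mathbf H.\tag{3.8}
$$

*Proof.* All maxima below are over the unit $\ell_1$ ball. Put
$$
\psi(\mathbf H)=10\sqrt{pn}\,\|\Pi^\perp\mathbf H\|_*+\frac p4\|\mathbf H\|_1,\qquad
Y=\max_{\mathbf H}\big\{\langle\mathbb E\mathbf M-\mathbf M,|\mathbf H|\rangle-\psi(\mathbf H)\big\}\ge0 .
$$
Since $\mathbb EM_a\ge p$, the event $Y\le p/4$ implies (3.8) for $\|\mathbf H\|_1=1$, and hence for all $\mathbf H$. We therefore estimate $\mathbb EY$.

Let $\mathbf M'$ be an independent copy of $\mathbf M$, and put $\mathbf Z=\mathbf M'-\mathbf M$. Its entries are independent and symmetrically distributed, with $|Z_a|\le2$ and $\mathbb EZ_a^2\le6p$. We claim that
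$$
\mathbb EY\le\mathbb E\max_{\mathbf H}\big\{\langle\mathbf Z,|\mathbf H|\rangle-\psi(\mathbf H)\big\}
\le\mathbb E\max_{\mathbf H}\big\{\langle\mathbf Z,\mathbf H\rangle-\psi(\mathbf H)\big\}.\tag{3.9}
$$
The first inequality is Jensen's. The second is the usual contraction argument [13, 14], which removes the absolute values one position at a time. Fix $a$, condition on $t=|Z_a|$ and on the other entries, and collect all terms except $Z_a|H_a|$ in $f(\mathbf H)$. The sign of $Z_a$ is fair, and
$$
\begin{aligned}
\max_{\mathbf H}\{f(\mathbf H)+t|H_a|\}+\max_{\mathbf H}\{f(\mathbf H)-t|H_a|\}
&\le\max_{\mathbf H,\mathbf H'}\{f(\mathbf H)+f(\mathbf H')+t|H_a-H'_a|\}\\
&=\max_{\mathbf H}\{f(\mathbf H)+tH_a\}+\max_{\mathbf H}\{f(\mathbf H)-tH_a\}.
\end{aligned}
$$
The equality holds because $\mathbf H$ and $\mathbf H'$ can be exchanged. This proves (3.9).

Norm duality now gives
$$
\langle\mathbf Z,\mathbf H\rangle=\langle\mathbf Z,\Pi^\perp\mathbf H\rangle+\langle\Pi\mathbf Z,\mathbf H\rangle
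\le\|\mathbf Z\|\,\|\Pi^\perp\mathbf H\|_*+\|\Pi\mathbf Z\|_\infty\|\mathbf H\|_1 .
$$
So the last maximum in (3.9) is zero when $\|\mathbf Z\|\le10\sqrt{pn}$ and $\|\Pi\mathbf Z\|_\infty\le p/4$. It never exceeds $2$. Hence
$$
\mathbb EY\le2\,\mathbb P(\|\mathbf Z\|>10\sqrt{pn})+2\,\mathbb P(\|\Pi\mathbf Z\|_\infty>p/4).
$$

Since $3\sqrt6<8$, Lemma 2 bounds the first probability by $2ne^{-4pn/K}$.

For the second, let $\mathbf e_a$ be the matrix unit at $a=(i,j)$. Then
$$
\|\Pi\mathbf e_a\|_F^2=1-(1-\|\mathbf U^T\mathbf e_i\|^2)(1-\|\mathbf V^T\mathbf e_j\|^2)\le\nu,\qquad
|\langle\Pi\mathbf e_a,\mathbf e_b\rangle|=|\langle\Pi\mathbf e_a,\Pi\mathbf e_b\rangle|\le\nu .
$$
Thus $(\Pi\mathbf Z)_a=\sum_bZ_b\langle\Pi\mathbf e_a,\mathbf e_b\rangle$ has variance at most $6p\nu$ and summands bounded by $2\nu$. By Lemma 1 and a union bound, the second probability is at most $2n^2e^{-p/(200\nu)}$.

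Finally, $\nu\ge1/n$, so $pn\ge C\log n\ge1$. Markov's inequality yields
$$
\mathbb P(Y>p/4)\le4n\,\mathbb EY\le16\big(n^{2-4C/K}+n^{3-C/200}\big)\le n^{-11}
$$
for a large enough universal $C$. $\square$

**Step 3: comparison of objective values.** Set $p=\rho/400$ and $c=\min\{10^{-6},1/(800C)\}$. By (3.7), $p\ge C\nu_k\log\bar n_k$ for every $k$.

Give each position $a$ independent uniform variables $u_a,v_a\in[0,1]$. Let $\Omega$ consist of the $m$ positions with the smallest $u_a$, and let $S=\{a\in\Omega:v_a\le\gamma\}$. This realizes the sampling model. Define a tensor $\mathcal M$ by
$$
M_a=\begin{cases}1,&u_a\le\rho/2\text{ and }v_a>0.99,\\-1,&u_a\le2\rho\text{ and }v_a\le\gamma,\\0,&\text{otherwise.}\end{cases}
$$
Since $\gamma\le1/800$, each unfolding of $\mathcal M$ satisfies the hypotheses of Lemma 4.

By Lemma 1, applied to the sizes of the two outer sets, the inclusions
$$
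\{a:u_a\le\rho/2\}\subseteq\Omega\subseteq\{a:u_a\le2\rho\}
$$
fail with probability at most $4e^{-m/6}$. This is at most $\bar n_1^{-11}$, because $m\ge\rho\bar n_1\ge400C\log\bar n_1$. When the inclusions hold, $\mathcal M\le\mathbf 1_\Gamma-\mathbf 1_S$ entrywise.

Multiply (3.8) for the $k$th unfolding by $\alpha_k\lambda_k$, note that $10\sqrt{p\bar n_k}\,\lambda_k=1/2$, and sum over $k$. Outside an event of probability at most $2\sum_k\bar n_k^{-11}\le\sum_k\bar n_k^{-10}$, we obtain
$$
\lambda\big(\|\mathcal P_\Gamma\mathcal H\|_1-\|\mathcal P_S\mathcal H\|_1\big)\ge\frac{\rho\lambda}{800}\|\mathcal H\|_1-\frac12\|\mathcal H\|_\perp\quad\text{for all }\mathcal H.\tag{3.10}
$$
This event does not involve the values of $\mathcal E_0$.

Let $(\mathcal X_0+\mathcal H,\mathcal E)$ be feasible. Then $\mathcal P_\Omega\mathcal E=\mathcal E_0-\mathcal P_\Omega\mathcal H$, so
$$
\|\mathcal E\|_1-\|\mathcal E_0\|_1\ge\|\mathcal P_\Gamma\mathcal H\|_1-\|\mathcal P_S\mathcal H\|_1+\|\mathcal P_{\Omega^c}\mathcal E\|_1 .
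$$
Combining this with (2.1) and (3.10), and then using $J(\frac12,10^{-3})$, gives
$$
\begin{aligned}
F(\mathcal X_0+\mathcal H,\mathcal E)-F(\mathcal X_0,\mathcal E_0)
&\ge\langle\mathcal W,\mathcal H\rangle+\frac12\|\mathcal H\|_\perp+\frac{\rho\lambda}{800}\|\mathcal H\|_1+\lambda\|\mathcal P_{\Omega^c}\mathcal E\|_1\\
&\ge\frac{\rho\lambda}{4000}\|\mathcal H\|_1+\lambda\|\mathcal P_{\Omega^c}\mathcal E\|_1 .
\end{aligned}
$$
The right side is positive unless $\mathcal H=0$ and $\mathcal E=\mathcal E_0$. This proves Theorem 1. $\square$

The next corollary has the form of [1, Theorem 2], with the incoherence parameter that an appeal to [3] requires.

**Corollary 1.** *Let $\gamma\le1/800$, and suppose that numbers $\tilde\mu_k$ satisfy*
$$
\|\mathbf U_k\mathbf V_k^T\|_\infty^2\le\frac{\tilde\mu_kr_k}{\bar n_k\hat n_k},\qquad
r_k\le\frac{(c\rho/3)\,\hat n_k}{\tilde\mu_k\log^2\bar n_k}\qquad(k=1,\dots,\bar N).\tag{3.11}
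$$
*Then the conclusion of Theorem 1 holds. If $\mathcal X_0$ is FCTN incoherent, the first inequality holds automatically for $\tilde\mu_k=\mu(A_k)\mu(B_k)r_k$.*

**Proof.** The rows and columns of $\mathbf U_k\mathbf V_k^T$ have the same norms as the rows of $\mathbf U_k$ and of $\mathbf V_k$, respectively. Hence $\nu_k\le2\tilde\mu_kr_k/\hat n_k$. Since $\log\bar n_k$ and $\log^2\bar n_k$ both exceed $1/3$, (3.11) gives (3.7), and also (3.5) with $\tau=\sqrt c\le10^{-3}$. The last assertion follows from Lemma 3 and the Cauchy–Schwarz inequality. $\square$

The value $\mu(A_k)\mu(B_k)r_k$ is exactly the parameter computed in the fourth-order part of the proof in [1]. The statement there uses the smaller $\mu^{(k)}$ instead.

## 4. Counterexamples and necessity

### 4.1. The printed guarantee is false

Let $N=4$, $I_i=s^3$ and $R_{i,j}=1$. Let $\mathbf x$ have $s$ entries equal to $s^{-1/2}$ and the rest zero, and take the outer product
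$$
\mathcal X_0=\mathbf x\circ\mathbf x\circ\mathbf x\circ\mathbf x .
$$
In every mode order all cores equal $\mathbf x$, so $\mathcal X_0$ is FCTN incoherent with $\mu_i=s^2$. We have $r_k=1$, $\mu^{(k)}=s^4$ and $\bar n_k=\hat n_k=s^6$. The rank condition in (3.4) reads $1\le c_rs^2/(6\log s)^2$, which holds for large $s$ whatever $c_r>0$ is.

Each unfolding of $\mathcal X_0$ has nuclear norm one, whereas $\lambda\|\mathcal X_0\|_1=1/(s\sqrt\rho)$. For $s>\rho^{-1/2}$, the feasible pair $(0,\mathcal E_0+\mathcal P_\Omega\mathcal X_0)$ therefore satisfies
$$
F(0,\mathcal E_0+\mathcal P_\Omega\mathcal X_0)\le\frac1{s\sqrt\rho}+\lambda\|\mathcal E_0\|_1<F(\mathcal X_0,\mathcal E_0).
$$
Recovery fails for every $\Omega$, every $\mathcal E_0$ and all weights, even when $\rho=1$ and $\gamma=0$. This example is a tensor version of the clique matrix in [12].

### 4.2. One mode order is not enough

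In [1], incoherence in one mode order is said to imply incoherence in all others. This also fails.

Let $N=3$, let $I_i=I$ be even, and take $R_{1,2}=R_{2,3}=2$ and $R_{1,3}=1$. Put
$$
\mathbf a_1=\mathbf g_1=I^{-1/2}(1,\dots,1),\quad\mathbf a_2=I^{-1/2}(1,-1,\dots,1,-1),\quad\mathbf g_2=I^{-1/2}(-1,1,\dots,1),
$$
and let $\mathcal X_0=\sum_{s=1}^2\mathbf a_s\circ\mathbf g_s\circ\mathbf a_s$.

In the order $1,2,3$, the outer cores are $[\mathbf a_1,\mathbf a_2]$ and the middle core is $\hat{\mathcal G}_2(s,\cdot,t)=\delta_{st}\mathbf g_s$. They satisfy (3.3) with $\mu_i=2$. However, the column space of the unfolding with $A_k=\{2\}$ contains $\mathbf g_1-\mathbf g_2$, a multiple of $\mathbf e_1$. By Lemma 3, a decomposition for that unfolding needs $\mu_2\ge I/4$.

Recovery can fail here as well. Put all the weight on this unfolding and take $\rho=1$, so that $\lambda=1/I$. Let $\mathcal H$ be the part of $\mathcal X_0$ whose second index is $1$. It forms a row of the unfolding that is orthogonal to all other rows and has $I^2/2$ nonzero entries. Moving $\mathcal H$ from $\mathcal X_0$ to $\mathcal E_0$ saves $\|\mathcal H\|_F$ in nuclear norm and costs at most $\lambda\|\mathcal H\|_1\le\|\mathcal H\|_F/\sqrt2$.

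### 4.3. Necessity of joint incoherence

**Theorem 2.** *Suppose that $\mathcal X_0$ violates $J(1,2)$. Then, with probability at least $1/2$, the pair $(\mathcal X_0,\mathcal E_0)$ does not solve (3.1), whatever $\gamma$ and $\mathcal E_0$ are.*

**Proof.** Choose $\mathcal H$ with $\langle\mathcal W,\mathcal H\rangle>\|\mathcal H\|_\perp+2\rho\lambda\|\mathcal H\|_1$. By Markov's inequality, $\|\mathcal P_\Omega\mathcal H\|_1\le2\rho\|\mathcal H\|_1$ with probability at least $1/2$.

The subdifferential of the nuclear norm at $\mathbf U\Sigma\mathbf V^T$ is $\{\mathbf U\mathbf V^T+\Pi^\perp\mathbf G:\|\mathbf G\|\le1\}$ [21]. Its one-sided derivative in the direction $-\mathbf H$ is therefore $-\langle\mathbf U\mathbf V^T,\mathbf H\rangle+\|\Pi^\perp\mathbf H\|_*$. On the event above, as $t\downarrow0$,
$$
F(\mathcal X_0-t\mathcal H,\mathcal E_0+t\mathcal P_\Omega\mathcal H)-F(\mathcal X_0,\mathcal E_0)
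\le t\big(-\langle\mathcal W,\mathcal H\rangle+\|\mathcal H\|_\perp+2\rho\lambda\|\mathcal H\|_1\big)+o(t).
$$
The perturbed pair is feasible, and the right side is negative for small $t$. $\square$

### 4.4. Discussion

*The matrix case.* For $N=2$ and $\rho=0.1$, Corollary 1 gives the robust matrix completion theorem [3, Theorem 1.2]. Steps 2 and 3 thus replace the matrix theory on which [1] relies. Unlike that theorem, they allow the signs of the corruptions to depend on $S$.

*The tangent space.* Inequality (3.10) does not use joint incoherence. For $N=2$, $\rho=1$ and $\Pi^\perp\mathbf H=0$, it gives $\|\mathcal P_S\mathbf H\|_1\le\frac12(1-\frac1{800})\|\mathbf H\|_1$. This is the comparison studied in [18]. Here it holds for constant $\gamma$ and, for square matrices, rank of order $n/(\mu\log n)$, with polynomially small failure probability.

## 5. Conclusion

Exact recovery for RC-FCTN follows from one inequality for random masks, proved by symmetrization, contraction and norm duality. The guarantee printed in [1] is false without joint incoherence. For FCTN incoherent tensors obeying (3.6), condition $J(\frac12,10^{-3})$ is sufficient and $J(1,2)$ is necessary. We have not determined what happens between these two conditions.
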